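# THE RANGE OF MINIMAX RATES IN REGRESSION UNDER LONG-RANGE DEPENDENT NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

We study fixed-design regression with stationary normal errors of known correlation $k^{-\alpha}L(k)$, where $0<\alpha<1$ and $L$ is slowly varying. For a Sobolev ball $W^{s,p}$ of integer order $s\ge2$ and $L^q$ loss on an interior interval, we determine the smallest and the largest exponent that the minimax rate can have as $L$ varies. They differ if and only if $\alpha p<1$ and $q>p(2s+\alpha)/\alpha$. The larger one is attained, for all $s,p,q$ at once, by an error sequence whose $L$ converges to a positive constant. For $\alpha\le1/2$ it is the familiar long-memory exponent with $p$ replaced by $\max(p,1/\alpha)$. For $1/2<\alpha<1/p$ it has two elbows as a function of $q$.

**1. Introduction.** Suppose that we observe

$$Y_i=g(i/n)+Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

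where $\{Z_i\}_{i\in\mathbb Z}$ is a stationary Gaussian sequence with mean zero, variance one and

$$r(k)=E(Z_0Z_k)=k^{-\alpha}L(k),\qquad k\ge1.\tag{1.2}$$

Here $0<\alpha<1$, and $L$ is slowly varying and eventually positive. Csörgő and Mielniczuk (1995) studied the pointwise and maximal deviations of kernel estimators in this model when $g''$ is bounded. Their bandwidths yield errors as small as $n^{-2\alpha/(4+\alpha)+o(1)}$. The function $L$ enters their conclusions only through a slowly varying norming factor, and their conditions on it restrict its size but not its local oscillation. We ask how much another estimator can gain when nothing more than (1.2) is required of the errors.

Fix an integer $s\ge2$, indices $1\le p,q\le\infty$ and an interval $I=[\delta,1-\delta]$ with $0<\delta<1/2$. Let $\mathscr G$ consist of the functions on $[0,1]$ for which $g^{(s-1)}$ is absolutely continuous, $\|g\|_\infty\le1$ and $\|g^{(s)}\|_p\le1$. Put

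$$R_n(r)=\inf_{\tilde g}\sup_{g\in\mathscr G}E\|\tilde g-g\|_{L^q(I)},\qquad \gamma_n(r)=-\frac{\log R_n(r)}{\log n},$$

where the estimator $\tilde g$ may depend on $r$. The exponent usually associated with this problem is

$$\gamma_-=\min\{\Gamma(0,0),\Gamma(1,1/p)\},\qquad\text{where }\ \Gamma(y,z)=\frac{\alpha(s-z+y/q)}{2(s-z)+\alpha}.\tag{1.3}$$

The first term goes back to Hall and Hart (1990). Wang (1996) and Johnstone and Silverman (1997) obtained it for Besov classes under fractional Gaussian noise. Both terms appear in the $L^q$ theory of Kulik and Raimondo (2009) for that noise, and Schmidt-Hieber (2014) proved an asymptotic equivalence between its discrete and continuous versions. Upper bounds are also available under $r(k)\sim ck^{-\alpha}$ alone; see Beran and Shumeyko (2012). It is known that such a condition does not force regular behavior of the spectral density [Gubner (2005)], but we know of no published account of what this does to the minimax rate.

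We show that the largest exponent compatible with (1.2) is

$$\gamma_+=\begin{cases}\gamma_-,&\alpha p\ge1,\\ \min\{\Gamma(0,0),\ \Gamma(y_0,y_0/p),\ \Gamma(1,\alpha)\},&\alpha p<1,\end{cases}\tag{1.4}$$

where $y_0=0$ for $\alpha\le1/2$ and $y_0=(2\alpha-1)/(2/p-1)$ for $1/2<\alpha<1/p$. The smallest is $\gamma_-$, and it occurs whenever

$$r(k)=ck^{-\alpha}+O(1/k)\quad\text{for some }c>0.\tag{1.5}$$

Take $q=\infty$, for example. If $g''$ is merely bounded ($s=2$, $p=\infty$), the exponent $2\alpha/(4+\alpha)$ cannot be improved for any $L$. If $g'''$ is integrable ($s=3$, $p=1$), it still cannot be improved under (1.5). For a suitable convergent $L$, however, it then rises to $\alpha(3-\alpha)/(6-\alpha)$, and no $L$ allows more.

Section 2 contains the lower bound, the estimator and the construction of the errors. They are combined in Section 3 and discussed in Section 4. We write $A\preceq B$ if, for each $\varepsilon>0$, $A\le n^\varepsilon B$ for all large $n$, uniformly in the other variables. The letters $c,C$ denote positive constants, and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. Spectral measures live on $[-1/2,1/2]$.

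**2. Auxiliary results.** Condition (1.2) gives no useful control of the inverse covariance matrix. We therefore build the alternatives for the lower bound from the covariances of a kernel estimator.

Let $K\ge0$ be even, smooth and supported in $(-1,1)$, with $\sum_iK(t-i)\equiv1$. For an integer $1\le m\le n$ put $K_m(t)=K(t/m)/m$, so that also $\sum_iK_m(t-i)\equiv1$. Define

$$U(t)=\sum_iK_m(t-i)Z_i,\qquad V(t)=\sum_iK_m(t-i)U(i),$$

$$\Psi(t)=\sum_{i,k}K_m(t-i)K_m(i-k)r(k).$$

For integers $i,\tau$ and real $t$,

$$\operatorname{Cov}(U(t),U(\tau))=\Psi(t-\tau),\qquad \operatorname{Cov}(Z_i,V(\tau))=\Psi(i-\tau).\tag{2.1}$$

LEMMA 1. *Assume* (1.2).

(i) *If $\sum|a_i|\le C$ and $\max|a_i|\le C/m$, then $E|\sum a_iZ_i|^2\preceq m^{-\alpha}$.*

(ii) *For fixed $j\ge0$ and $|t|\le n$, we have $|\Psi^{(j)}(t)|\preceq m^{-\alpha-j}(1+|t|/m)^{-\alpha}$. If* (1.5) *holds and $j\ge1$, the last factor may be replaced by $(1+|t|/m)^{-1}$.*

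(iii) *If $m\ge\sqrt n$ and $|t|\le m$, then $\Psi(t)\succeq m^{-\alpha}$.*

PROOF. We use $L(k)=k^{o(1)}$. The second moment in (i) is at most

$$C\Big(m^{-1}\sum_{|k|\le m}|r(k)|+\sup_{|k|>m}|r(k)|\Big)\preceq m^{-\alpha}.$$

Next, $\Psi^{(j)}(t)=m^{-j}\sum_{|k-t|<2m}a_kr(k)$ with $|a_k|\le C/m$, which gives the first bound in (ii). For $j\ge1$ the $a_k$ sum to zero. Under (1.5), when $|t|>4m$, every $r(k)$ in the sum equals $c|t|^{-\alpha}+O(m^{1-\alpha}/|t|)$. This gives the second bound.

For $j=0$ the $a_k$ are nonnegative and sum to one. There is a fixed $k_0$ such that $r(k)\succeq m^{-\alpha}$ for $k_0\le|k|\le3m$, and the terms with $|k|<k_0$ have total weight $O(1/m)$. This proves (iii). □

PROPOSITION 1. *Under* (1.2), *$R_n\succeq n^{-\gamma_+}$. Under* (1.5), *$R_n\succeq n^{-\gamma_-}$.*

PROOF. It suffices to prove $R_n\succeq n^{-\Gamma(y,z)}$ for the following pairs $(y,z)$:

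(a) $(0,0)$;

(b) $(1,\min(\alpha,1/p))$;

(c) $(y_0,y_0/p)$, when $1/2<\alpha<1/p$;

(d) $(1,1/p)$, when (1.5) holds.

Fix $\varepsilon>0$ and set

$$m=\lceil n^{1-\alpha/(2(s-z)+\alpha)}\rceil\ge\sqrt n,\qquad N=n/m,\qquad h=m^{-\alpha/2}\asymp N^{z-s}.$$

We choose $g$ at random, independently of the errors. In case (a), let $g(x)=n^{-\varepsilon}\bar U(nx)$, where $\bar U$ is an independent copy of $U$, and let $B=I$. In the other cases put $k=\lceil N^{1-y}\rceil$, $t_j=\lfloor n/2\rfloor+jm$, $B=[t_0/n,t_k/n]$ and

$$g(x)=n^{-\varepsilon}h^{-1}\sum_{j=1}^k\eta_j\Psi(nx-t_j),$$

with independent standard normal $\eta_j$. In all cases $B\subset I$ for large $n$, and $|B|\asymp N^{-y}$.

We first check that $P\{g\in\mathscr G\}\to1$. Let $\sigma_j(x)$ be the standard deviation of $g^{(j)}(x)$. Lemma 1 gives $\|\sigma_0\|_\infty\preceq h$ in all cases, and $\|\sigma_s\|_\infty\preceq n^{-\varepsilon}$ in case (a). In cases (b) and (c), with $t=(nx-t_0)/m$,

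$$\sigma_s(x)\preceq n^{-\varepsilon}N^z\Big(\sum_{j=1}^k(1+|t-j|)^{-2\alpha}\Big)^{1/2}.$$

In case (d), $-2\alpha$ is replaced by $-2$. In (b) and (d) we have $k=1$, and the last factor has $L^p(dx)$ norm $\preceq N^{-z}$. In (c) the sum is bounded, and it is at most $Ck|t|^{-2\alpha}$ for $|t|>2k$. The norm is then at most

$$C\{(k/N)^{1/p}+\sqrt k\,N^{-\alpha}\}\le CN^{-z},$$

because $y_0/p=\alpha-(1-y_0)/2$. Thus $\|\sigma_s\|_p\preceq n^{-\varepsilon}$ in every case.

For $p<\infty$, $E\|g^{(s)}\|_p\le C\|\sigma_s\|_p$. A supremum norm exceeds the maximum over a grid of mesh $n^{-A}$ by at most $n^{-A/2}$ times the $L^2$ norm of the next derivative. With $A$ large, a Gaussian union bound handles the supremum norms at the cost of a factor $C\sqrt{\log n}$. Hence $P\{g\in\mathscr G\}\to1$.

Now fix $x\in B$. In case (a) let $\tau=\lfloor nx\rfloor$ and $\eta=\bar U(\tau)/h$. Otherwise choose $j\in\{1,\dots,k\}$ with $|nx-t_j|\le m$, and let $\tau=t_j$ and $\eta=\eta_j$. Put

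$$X=n^{-\varepsilon}\eta-n^{-2\varepsilon}h^{-1}V(\tau),\qquad \Delta(u)=n^{-2\varepsilon}h^{-1}\Psi(nu-\tau).$$

By (2.1), $\operatorname{Cov}(g(u),X)=\Delta(u)$ and $\operatorname{Cov}(Y_i,X)=0$. Tilting the probability by $\exp(X-EX^2/2)$ therefore changes the law of $(g,Y)$ into that of $(g+\Delta,Y)$. Since $EX^2\preceq n^{-2\varepsilon}$, these laws are at total variation distance $o(1)$, uniformly in $x$.

For any estimator, the events

$$\{|\tilde g(x)-g(x)|<\Delta(x)/2\}\quad\text{and}\quad\{|\tilde g(x)-g(x)-\Delta(x)|<\Delta(x)/2\}$$

are disjoint, and their probabilities differ by $o(1)$. So the first has probability at most $1/2+o(1)$. By Lemma 1(iii),

$$E\big(|\tilde g(x)-g(x)|\,1\{g\in\mathscr G\}\big)\ge\Delta(x)/6\succeq n^{-2\varepsilon}h,\qquad x\in B.$$

Minkowski's inequality gives $R_n\succeq n^{-2\varepsilon}h|B|^{1/q}\asymp n^{-2\varepsilon-\Gamma(y,z)}$, and $\varepsilon$ was arbitrary. □

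We turn to upper bounds. Fix a function $0\le\omega\le1$, supported in $(0,1)$ and equal to 1 on $I$, whose Fourier transform satisfies $|\hat\omega(t)|\le C\exp(-c\sqrt{|t|})$. One is obtained by convolving an indicator with centered uniform densities of widths $c/i^2$, $i\ge1$. Put

$$\hat Y_l=\frac1n\sum_{i=1}^n\omega(i/n)Y_i\,e(-li/n),$$

and define $\hat Z_l$ in the same way. The frequencies that are nearly free of noise form the set

$$\Omega_n=\{1\le l\le2\sqrt n:\ E|\hat Z_l|^2<n^{-4}\}.$$

Let $\nu=\max(2,1/\alpha)$. From now on $N$ runs through $1,2,4,\dots$. Call $n$ *$\varepsilon$-favorable* for $r$ if, for all $N\le\sqrt n$, every trigonometric polynomial $v=\sum_{N/2<l<2N}\hat v(l)e(l\,\cdot)$ satisfies

$$\|v\|_\nu\le n^\varepsilon\Big(N^{\alpha-1/\nu}\|v\|_1+N\max_{l\in\Omega_n}|\hat v(l)|\Big).\tag{2.2}$$

An empty maximum is zero. The estimator below constrains the residuals at all scales, in the manner of Nemirovskii (1985).

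PROPOSITION 2. *Assume* (1.2) *and let $\varepsilon>0$. For all large $n$, $R_n\le n^{2\varepsilon-\gamma_-}$. For all large $\varepsilon$-favorable $n$, $R_n\le n^{2\varepsilon-\gamma_+}$.*

PROOF. Let $0\le\psi\le1$ be smooth and supported in $(1/2,2)$, with $\sum_N\psi(l/N)=1$ for $l\ge1$. Take a finite $n^{-2}$-net of $\mathscr G$ in the supremum norm. For a member $f$ of the net put $\rho_l=\hat Y_l-\widehat{\omega f}(l)$. Let $\tilde g$ be the first member for which

$$|\rho_0|\le n^{\varepsilon-\alpha/2},\qquad \max_{l\in\Omega_n}|\rho_l|\le n^{-3/2},$$

$$\Big\|\sum_l\psi(l/N)\rho_l\,e(l\,\cdot)\Big\|_\infty\le n^\varepsilon(N/n)^{\alpha/2}\quad\text{for all }N\le\sqrt n.$$

If there is none, let $\tilde g=0$.

Let $g_0$ be a member of the net within $n^{-2}$ of $g$. Since $|\widehat{\omega g}(l)|\le Cl^{-2}$, the aliasing formula shows that the residuals of $g_0$ are $\hat Z_l+O(n^{-2})$ for $0\le l\le2\sqrt n$. The kernel $\sum_l\psi(l/N)e(lx)$ is bounded by $CN(1+N|x|)^{-2}$ for $|x|\le1/2$. So Lemma 1(i), with $m=\lfloor n/N\rfloor$, applies to each value of $\sum_l\psi(l/N)\hat Z_le(lx)$. By Bernstein's inequality for derivatives, the supremum of this polynomial is at most twice its maximum over the design points. Gaussian tail bounds now show that $g_0$ meets all the constraints with probability at least $1-1/n$. The loss never exceeds 2, so we may work on this event.

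Regard $u=\omega(\tilde g-g_0)$ as a periodic function and write

$$u=\hat u(0)+2\operatorname{Re}\sum_Nu_N,\qquad u_N=\sum_l\psi(l/N)\hat u(l)e(l\,\cdot).$$

As $\|u^{(s)}\|_p\le C$, we have $\|u_N\|_p\le CN^{-s}$. By Nikol'skii's inequality $\|u_N\|_\infty\le CN^{1/t}\|u_N\|_t$, the terms with $N>\sqrt n$ contribute $O(n^{-1/2})$. Also $|\hat u(0)|\le2n^{\varepsilon-\alpha/2}$. For $N\le\sqrt n$, the constraints give $\|u_N\|_\infty\le2n^\varepsilon(N/n)^{\alpha/2}$. If $n$ is $\varepsilon$-favorable, they also give

$$\|u_N\|_\nu\le Cn^\varepsilon(N^{\alpha-1/\nu-s}+n^{-1}).$$

Put $\zeta(y)=y/p$ for the first assertion. The second needs proof only when $\alpha p<1$, and for it we put

$$\zeta(y)=\min\{y/p,\ \alpha-(1-y)/\nu\}.$$

By Chebyshev's inequality, the decreasing rearrangement of $|u_N|$ satisfies

$$u_N^*(N^{-y})\le Cn^\varepsilon\big[\min\{(N/n)^{\alpha/2},N^{\zeta(y)-s}\}+n^{-1/2}\big],\qquad0\le y\le1.$$

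By Nikol'skii's inequality, $\|u_N\|_\infty$ obeys the same bound with $y=1$. Furthermore,

$$\|u_N\|_q\le N^{-1/q}\|u_N\|_\infty+\sum_{j=1}^{\log_2N}2^{-j/q}u_N^*(2^{-j}).$$

For fixed $y$, the function $N^{-y/q}\min\{(N/n)^{\alpha/2},N^{\zeta(y)-s}\}$ of real $N\ge1$ is largest either at $N=1$ or where the two expressions in the minimum agree. Its values there are $n^{-\alpha/2}\le n^{-\Gamma(0,0)}$ and $n^{-\Gamma(y,\zeta(y))}$. Since $\zeta(0)=0$, it follows that

$$\|u\|_q\le Cn^\varepsilon(\log n)^2\max_{0\le y\le1}n^{-\Gamma(y,\zeta(y))}.$$

On each linear piece of $\zeta$, the function $\Gamma(y,\zeta(y))$ is a ratio of affine functions and hence monotone. Its minimum is thus taken at a vertex of the graph of $\zeta$, and these vertices are the pairs in (1.3) and (1.4), respectively. The loss is at most $\|u\|_q+n^{-2}$, so the proof is complete. □

To produce favorable sample sizes we use the restricted isometry theorem for random Fourier matrices, due to Candès and Tao (2006) and Rudelson and Vershynin (2008). We take it in the form of Theorem 12.31 of Foucart and Rauhut (2013). Let $l_1,\dots,l_J$ be independent and uniform modulo $D$, and let $A$ be the $J\times D$ matrix with entries $J^{-1/2}e(-tl_i/D)$, $0\le t<D$. If $J\ge C_0k\log^4D$, where $C_0$ is an absolute constant, then with probability at least $1-\exp(-\log^4D)$,

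$$\tfrac12|a|_2^2\le|Aa|_2^2\le\tfrac32|a|_2^2\quad\text{for all }a\in\mathbb C^D\text{ with at most }k\text{ nonzero entries}.\tag{2.3}$$

Here $|\cdot|_t$ is the $\ell^t$ norm. The next lemma records two consequences of a known type. The first is a version, with logarithmic loss, of Bourgain's (1989) theorem on $\Lambda(p)$ sets.

LEMMA 2. *Fix $\beta>0$. Let $S$ be a set of $D$ consecutive integers, and let $\Lambda$ contain each element of $S$ independently with probability $\theta\in[D^{\beta-1},1/2]$. For large $D$, with probability at least $1-4\exp(-\log^4D)$,*

$$\|v\|_\nu\le C\big(\sqrt{\theta D}\,D^{-1/\nu}+\log^2D\big)\|v\|_2\tag{2.4}$$

*for all $v$ with frequencies in $\Lambda$, and*

$$\|v\|_2\le C\theta^{-1/2}(\log D)^2\|v\|_1+2\sqrt D\max_{l\in\Lambda}|\hat v(l)|\tag{2.5}$$

*for all $v$ with frequencies in $S$.*

PROOF. A Poisson($tD$) number of uniform draws from $S$ hits each element independently with probability $1-e^{-t}$. Taking $t=2\theta$, we can couple so that $\Lambda\subset\{l_1,\dots,l_J\}$ with $J=\lceil4\theta D\rceil$. Taking $t=\theta$, we can couple so that $\Lambda\supset\{l_1,\dots,l_J\}$ with $J=\lfloor\theta D/2\rfloor$. Each inclusion fails with probability at most $e^{-c\theta D}$. We use the first for (2.4) and the second for (2.5), assuming (2.3) with $k=\lfloor J/(C_0\log^4D)\rfloor$.

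Split $a\in\mathbb C^D$ into blocks $a^0,a^1,\dots$ of $k$ entries, in decreasing order of modulus. Then $\sum_{i\ge1}|a^i|_2\le|a|_1/\sqrt k$, and (2.3) yields

$$|Aa|_2\le2|a|_2+2|a|_1/\sqrt k,\qquad |a|_2\le2|Aa|_2+3|a|_1/\sqrt k.\tag{2.6}$$

The first inequality and duality give $|A^*b|_\nu\le2(1+D^{1/\nu}/\sqrt k)|b|_2$.

Now let $a=(v(x+t/D))_{0\le t<D}$. In the setting of (2.4), $a=\sqrt JA^*b$ for some $b$ with $|b|_2=\|v\|_2$. Integrating $|a|_\nu^\nu$ over $x\in[0,1]$ gives (2.4). In the setting of (2.5), $|a|_2=\sqrt D\|v\|_2$ and $|Aa|_2\le D\max_\Lambda|\hat v|$. Integrating the second inequality of (2.6) over $x$ gives (2.5). □

Let $\mathscr R$ be the set of correlation functions for which $k^\alpha r(k)$ has a finite positive limit. Give it the metric of the norm $\|r\|=\sup_k(1+|k|)^\alpha|r(k)|$. For $\alpha<1/2$, the construction below adapts the random Cantor measures that originate with Salem (1951). The iteration of (2.4) over scales follows an idea of Łaba and Wang (2018).

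PROPOSITION 3. *There is an $r^*\in\mathscr R$, depending only on $\alpha$, with a spectral density $f^*(\lambda)\ge c\sin^8\pi\lambda$ and the following property. If the spectral measure of $r\in\mathscr R$ agrees near zero with a multiple of $f^*d\lambda$, then for each $\varepsilon>0$ the numbers $n_j=2^{j^2}$ are $\varepsilon$-favorable for $r$ for all large $j$.*

PROOF. *Step 1: construction.* We start from $f_0(\lambda)=|2\sin\pi\lambda|^{\alpha-1}$, whose covariances satisfy (1.5) [Hosking (1981)]. At level $j$ write $n=n_j$, $w=j^5$ and $D_j=n_j/n_{j-1}=2^{2j-1}$. Cell $l$ of level $j$ is the set $\{l/n\le|\lambda|<(l+1)/n\}$.

Put $F_j\equiv1$ for $j$ below a large $j_0$. For $j\ge j_0$, let $F_j=\xi_lF_{j-1}$ on cell $l$, where the factors $\xi_l\ge0$ have mean one and are drawn afresh at each level as follows.

If $\alpha<1/2$, we retain only a few cells. Let $M_j=4\cdot2^{\lceil j^2/2\rceil}$ and $\theta_j=j^{24}D_j^{2\alpha-1}$. For $D_j\le l<M_j$, independently, let $\xi_l=1/\theta_j$ with probability $\theta_j$ and $\xi_l=0$ otherwise. For all other $l$ let $\xi_l=1$.

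If $\alpha\ge1/2$, we cut a few gaps. Let $m_j=\lceil j^{24/(1-\alpha)}\rceil$. For $m_j\le i\le2\sqrt n$, take independent Bernoulli variables $B_i$ with means $\pi_i=j^{-24}i^{1-2\alpha}$. With $i$ restricted to this range, put

$$\xi_l=\prod_{|i-l|\le w}\frac{1-B_i}{1-\pi_i}.$$

*Step 2: the covariances converge.* Let $r_j$ be the covariance function of $f_0F_j$, and let $b_l$ be the value of $F_{j-1}$ on cell $l$ of level $j$. Then

$$r_j(k)-r_{j-1}(k)=\sum_{l\ge1}(\xi_l-1)b_la_l(k),\qquad a_l(k)=2\int_{l/n}^{(l+1)/n}f_0(\lambda)\cos(2\pi k\lambda)\,d\lambda.$$

On $(0,1/2]$, $f_0$ is decreasing and at most $C\lambda^{\alpha-1}$. The second mean value theorem therefore gives

$$(1+|k|)^\alpha|a_l(k)|\le Cl^{\alpha-1}\min\{1,(n/|k|)^{1-\alpha}\}.\tag{2.7}$$

We claim that, outside an event of probability at most $j^{-2}$ determined by the earlier levels,

$$|\xi_l-1|\,b_l\,l^{\alpha-1}\le Cj^{-24},\qquad\sum_l\operatorname{Var}(\xi_l)\,b_l^2\,l^{2\alpha-2}\le Cj^{-17}.\tag{2.8}$$

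Suppose that $\alpha<1/2$ and $D_j\le l<M_j$. Let $i$ be the least index with $l/n_j\ge1/n_i$. The cell is altered only at levels above $i$, so

$$b_l/\theta_j\le j^{-24}(n_j/n_i)^{1-2\alpha}\le j^{-24}l^{1-2\alpha}.$$

This gives the first bound, and shows that the sum in (2.8) is at most $j^{-24}\sum_{1\le l<M_j}b_l/l$. Since $Eb_l=1$, the last sum has mean at most $j^2$. It exceeds $j^4$ with probability at most $j^{-2}$.

Suppose that $\alpha\ge1/2$. Then $\xi_l\le1+Cj^{-19}$, so the $F_j$ are uniformly bounded. Also $\xi_l=1$ unless $m_j/2\le l\le3\sqrt n$, and $\operatorname{Var}(\xi_l)\le Cj^{-19}l^{1-2\alpha}$. Again (2.8) follows.

Condition on the earlier levels. Within each residue class modulo $2w+1$ the $\xi_l$ are independent. By (2.7), (2.8) and Bernstein's exponential inequality, the contribution of one class to $(1+|k|)^\alpha\{r_j(k)-r_{j-1}(k)\}$ exceeds $j^{-7}$ in modulus with probability at most $2\exp(-cj^3)$. We take a union bound over the classes and over $|k|\le n^{1+2/(1-\alpha)}=\exp(O(j^2))$. For larger $|k|$, (2.7) and (2.8) bound the whole sum by $C/n$. By the Borel–Cantelli lemma, almost surely

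$$\|r_j-r_{j-1}\|\le3j^{-2}\quad\text{for all large }j.$$

Thus $r_j$ converges in norm. By (2.7), all the sequences $k^\alpha r_j(k)$ have the same positive limit, and this limit is inherited by $\lim r_j$. Outside any neighborhood of zero, $F_j$ is eventually equal to a fixed function $F$. The limiting spectral measure has no atom, since its covariances tend to zero, so it has density $f_0F$. Let $f^*$ be $f_0F+\sin^8\pi\lambda$, normalized to have integral one. The added term affects finitely many covariances, so $r^*\in\mathscr R$.

*Step 3: gaps give nearly noiseless frequencies.* Let $r$ be as in the statement, with spectral measure $\mu$. By Poisson summation,

$$E|\hat Z_l|^2=\int|H(l-n\lambda)|^2\mu(d\lambda),\qquad H(t)=\sum_{b\in\mathbb Z}\hat\omega(t+bn),\qquad|H|\le1.$$

Suppose that $w<l\le2\sqrt n$ and that $F_j$ vanishes on the cells $l-w,\dots,l+w$. The interval $|n\lambda-l|<w$ then has $\mu$-measure at most $C(w/n)n^{-4}$. Outside it, $|H(l-n\lambda)|\le C\exp(-cj^{5/2})\le n^{-3}$. Hence every such $l$ belongs to $\Omega_n$ when $j$ is large.

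*Step 4: proof of* (2.2) *for $\alpha\ge1/2$.* Here $\nu=2$. If $N<2m_j$, the bound $\|v\|_\infty\le2N\|v\|_1$ suffices. If $2m_j\le N\le\sqrt n$, apply Lemma 2 with

$$S=(N/2,2N)\cap\mathbb Z,\qquad\theta=j^{-24}(2N)^{1-2\alpha}\ge(2N)^{-\alpha}.$$

Since $\pi_i\ge\theta$ on $S$, we may take $\Lambda\subset\{i:B_i=1\}$, and this set lies in $\Omega_n$ by Step 3. The failure probabilities are summable over $N$ and $j$. As $\theta^{-1/2}\preceq N^{\alpha-1/2}$, (2.5) gives (2.2) for all large $j$, almost surely.

*Step 5: proof of* (2.2) *for $\alpha<1/2$.* Here $\nu=1/\alpha>2$. Let $\Lambda_j$ be the set of $0\le l<M_j$ such that $F_j>0$ on cell $l$. Let $\kappa_j$ be the least constant with $\|v\|_\nu\le\kappa_j\|v\|_2$ for all $v$ with frequencies in $\Lambda_j$. Write $D=D_j$. Since $M_j/D$ is an integer not exceeding $M_{j-1}$, such a $v$ has the form

$$v=v_0+W,\qquad W(x)=\sum_{a\in\Lambda_{j-1},\,1\le a<M_j/D}e(aDx)v_a(x),$$

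where every $v_a$ has frequencies in $[0,D)$. Clearly $\|v_0\|_\nu\le\sqrt D\|v\|_2$.

For $a\ge1$, the frequencies of $v_a$ lie in a random set as in Lemma 2, with $\theta=\theta_j$. There are at most $n_j$ such sets, each with failure probability at most $4\exp(-cj^4)$. So almost surely, for all large $j$, (2.4) gives $\|v_a\|_\nu\le Cj^{12}\|v_a\|_2$ for all $a\ge1$.

By Taylor's formula,

$$W(x+t/D)=\sum_{b\ge0}\frac{t^b}{b!}\sum_ae(at)\,e(aDx)D^{-b}v_a^{(b)}(x).$$

Take the $L^\nu$ norm over $(x,t)\in[0,1]^2$. Use the definition of $\kappa_{j-1}$ in the variable $t$, then Minkowski's inequality and the bound $\|v_a^{(b)}\|_\nu\le(2\pi D)^b\|v_a\|_\nu$. This gives

$$\|W\|_\nu\le e^{2\pi}\kappa_{j-1}\Big(\sum_{a\ge1}\|v_a\|_\nu^2\Big)^{1/2}.$$

Therefore $\kappa_j\le2^j+Cj^{12}\kappa_{j-1}$, and $\kappa_j\le\exp(O(j\log j))=n^{o(1)}$.

Now let $v$ be as in (2.2). Write $v=v'+v''$, where $v''$ collects the frequencies in $\Omega_n$, so that $\|v''\|_\infty\le2N\max_{\Omega_n}|\hat v|$. By Step 3 and the fact that $0\in\Lambda_j$, the frequencies of $v'$ are covered by $2w+1$ translates of $\Lambda_j$. Thus $\|v'\|_\nu\le(2w+1)\kappa_j\|v'\|_2$. Hölder's inequality gives $\|v'\|_2\le\|v'\|_1^t\|v'\|_\nu^{1-t}$ for some $t=t(\alpha)\in(0,1)$. Consequently

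$$\|v'\|_\nu\preceq\|v'\|_1\le\|v\|_1+\|v''\|_\infty,$$

which proves (2.2).

The almost sure events used above do not involve $r$, $\varepsilon$ or $\omega$. Any realization in their intersection gives the required $r^*$. □

**3. Main results.** Recall the exponents $\gamma_-$ and $\gamma_+$ from (1.3) and (1.4).

THEOREM 1. *In the model* (1.1), *let $0<\alpha<1$, let $s\ge2$ be an integer, let $1\le p,q\le\infty$ and let $I=[\delta,1-\delta]$ with $0<\delta<1/2$.*

(i) *For every correlation function satisfying* (1.2),

$$\gamma_-\le\liminf_{n\to\infty}\gamma_n(r)\le\limsup_{n\to\infty}\gamma_n(r)\le\gamma_+.$$

*Moreover, $\gamma_-<\gamma_+$ if and only if $\alpha p<1$ and $q>p(2s+\alpha)/\alpha$.*

(ii) *If* (1.5) *holds, then $R_n(r)=n^{-\gamma_-+o(1)}$.*

(iii) *There is a purely nondeterministic stationary Gaussian sequence, depending only on $\alpha$, with $r^*(k)\sim ck^{-\alpha}$ for some $c>0$ and $R_n(r^*)=n^{-\gamma_++o(1)}$.*

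(iv) *For all $r$ in a dense $G_\delta$ subset of $\mathscr R$, the set of limit points of $\gamma_n(r)$ is the whole interval $[\gamma_-,\gamma_+]$.*

Part (ii) is the counterpart of the known results for fractional noise, and is included to identify the lower endpoint.

PROOF OF THEOREM 1. Propositions 1 and 2 give (ii) and the inequalities in (i). To compare the exponents, let $\alpha p<1$ and put $q_1=p(2s+\alpha)/\alpha$. The difference $\Gamma(y,z)-\Gamma(0,0)$ has the sign of $y(2s+\alpha)/q-\alpha z$. If $q\le q_1$, it is nonnegative whenever $z\le y/p$, so $\gamma_-=\gamma_+=\Gamma(0,0)$.

If $q>q_1$, then $\Gamma(y,y/p)$ is strictly decreasing in $y$. Also $\Gamma(1,z)$ is strictly decreasing in $z$, because $q>2/\alpha$. All three terms in (1.4) then exceed $\Gamma(1,1/p)=\gamma_-$.

For (iii) and (iv) we need the inequality

$$R_n\le C(n/n')R_{n'}\quad\text{for }n\ge n'\text{ and }n'\text{ large}.\tag{3.1}$$

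For an integer $0\le t\le n-n'$, the observations $Y_{t+1},\dots,Y_{t+n'}$ form a sample of size $n'$ for the function $x\mapsto g((t+n'x)/n)$, which belongs to $\mathscr G$. At most $Cn/n'$ of the intervals $(t+n'I)/n$ are needed to cover $I$. Estimating $g$ separately on each of them gives (3.1).

Propositions 2 and 3 give $R_{n_j}(r^*)\le n_j^{-\gamma_++o(1)}$. Since $n_{j+1}/n_j=n_j^{o(1)}$, (3.1) extends this to all $n$, and Proposition 1 supplies the matching lower bound. The sequence is purely nondeterministic because $\log f^*$ is integrable. This proves (iii). The same argument gives $\gamma_n(r)\to\gamma_+$ for every $r$ as in Proposition 3.

For (iv), we first show that each of the limits $\gamma_+$ and $\gamma_-$ occurs on a dense subset of $\mathscr R$. Let $r\in\mathscr R$ have spectral measure $\mu$. Let $\bar r$ be a covariance function, with spectral measure $\bar\mu$, such that $d=r-\bar r=o(k^{-\alpha})$. Take a smooth even function $0\le\chi\le1$, supported in $(-1/2,1/2)$ and equal to 1 near zero. The measure

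$$(1-\chi(m\lambda))\,\mu(d\lambda)+\chi(m\lambda)\,\bar\mu(d\lambda)$$

has covariance $r-\phi_m*d$, where $|\phi_m(k)|\le Cm^{-1}(1+|k|/m)^{-2}$.

Convolution with $\phi_m$ is bounded in $\|\cdot\|$ uniformly in $m$. To see this, split $\sum_i|\phi_m(k-i)|(1+|i|)^{-\alpha}$ at $|i|=|k|/2$, and use $\sum|\phi_m|\le C$ and $|\phi_m(k)|\le C/|k|$. For finitely supported $d$ we have $\|\phi_m*d\|=O(m^{\alpha-1})$. By approximation, $\|\phi_m*d\|\to0$ for every $d=o(k^{-\alpha})$, and each $\phi_m*d$ is again $o(k^{-\alpha})$.

Take $\bar r$ to be a multiple of $r^*$, and normalize the variance. This approximates $r$ by correlations for which $\gamma_n\to\gamma_+$.

Next take $\bar\mu$ to be a multiple of $f_0\,d\lambda$, and write the approximant as $(r-\phi_m*r)+\phi_m*\bar r$. The second term satisfies (1.5), since $(1-\chi(m\lambda))f_0(\lambda)$ is smooth and periodic. The first term is positive definite and $o(k^{-\alpha})$. Multiplying it by $(1-|k|/M)_+$, with $M$ large, keeps it positive definite and changes it arbitrarily little in norm. So the correlations satisfying (1.5) are dense too.

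For fixed $n$, $R_n(r)$ is continuous on $\mathscr R$. Indeed, the covariance matrix is nonsingular because $\mu$ has no atoms. The law of the errors is therefore continuous in total variation, and estimators may be truncated to $[-1,1]$. It follows that the sets

$$\bigcup_{n\ge j}\{r:\gamma_n(r)>\gamma_+-1/j\},\qquad\bigcup_{n\ge j}\{r:\gamma_n(r)<\gamma_-+1/j\},\qquad j\ge2,$$

are open and dense. The space $\mathscr R$ is open in the complete space obtained by allowing the limit of $k^\alpha r(k)$ to vanish. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. On it, $\liminf\gamma_n=\gamma_-$ and $\limsup\gamma_n=\gamma_+$. Finally, (3.1) gives $\gamma_{n+1}\ge\gamma_n-o(1)$, so every intermediate value is a limit point. □

**4. Discussion.** Let $\alpha p<1$. If $\alpha\le1/2$, then $\gamma_+$ is exactly $\gamma_-$ with $p$ replaced by $1/\alpha$. Under the errors of Theorem 1(iii), all the classes with $1\le p\le1/\alpha$ thus have the same exponent, and the elbow moves from $q_1=p(2s+\alpha)/\alpha$ to $(2s+\alpha)/\alpha^2$.

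If $\alpha>1/2$, the function $\Gamma(y,\alpha-(1-y)/2)$ increases in $y$ precisely when $q<q_2=2(2s+1-\alpha)/\alpha$. Since $q_2>q_1$,

$$\gamma_+=\begin{cases}\Gamma(0,0),&q\le q_1,\\ \Gamma(y_0,y_0/p),&q_1\le q\le q_2,\\ \Gamma(1,\alpha),&q\ge q_2.\end{cases}$$

The middle zone has no counterpart in (1.3). Its least favorable functions are the clusters of case (c) in Proposition 1.

There is a simple heuristic for the threshold $\alpha p=1$. The perturbation that is hard to tell from the noise is the covariance $\Psi$. Under (1.5), differentiation makes its tail decay faster. Under (1.2) alone, the derivatives may keep a tail of order nearly $|t|^{-\alpha}$, and this tail dominates the $L^p$ norm when $\alpha p<1$.

In spectral terms, a kernel estimator with bandwidth $b_n$ sees only averages of the spectrum over bands of width $1/(nb_n)$, and (1.2) governs these near the origin. The sample resolves frequencies at the much finer scale $1/n$, where (1.2) leaves room for gaps. For this reason the kernel estimators of Csörgő and Mielniczuk (1995) have the same norming under $r^*$ as under fractional noise, up to a constant, even when the minimax exponents differ.

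Our bounds determine powers of $n$ and leave factors $n^{o(1)}$ unspecified. The taper confines them to the interior of $[0,1]$. The estimator attaining $\gamma_+$ uses the set $\Omega_n$, so it requires knowledge of the covariance, and the density $f^*$ is not bounded away from zero. We have not determined the largest exponent when the covariance must be estimated, or when the errors are required to contain a white noise component.

## REFERENCES

BERAN, J. and SHUMEYKO, Y. (2012). On asymptotically optimal wavelet estimation of trend functions under long-range dependence. *Bernoulli* **18** 137–176.

BOURGAIN, J. (1989). Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Math.* **162** 227–245.

CANDÈS, E. J. and TAO, T. (2006). Near-optimal signal recovery from random projections: universal encoding strategies? *IEEE Trans. Inform. Theory* **52** 5406–5425.

CSÖRGŐ, S. and MIELNICZUK, J. (1995). Nonparametric regression under long-range dependent normal errors. *Ann. Statist.* **23** 1000–1014.

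FOUCART, S. and RAUHUT, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, New York.

GUBNER, J. A. (2005). Theorems and fallacies in the theory of long-range-dependent processes. *IEEE Trans. Inform. Theory* **51** 1234–1239.

HALL, P. and HART, J. D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* **36** 339–351.

HOSKING, J. R. M. (1981). Fractional differencing. *Biometrika* **68** 165–176.

JOHNSTONE, I. M. and SILVERMAN, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. Ser. B* **59** 319–351.

KULIK, R. and RAIMONDO, M. (2009). $L^p$-wavelet regression with correlated errors and inverse problems. *Statist. Sinica* **19** 1479–1489.

ŁABA, I. and WANG, H. (2018). Decoupling and near-optimal restriction estimates for Cantor sets. *Int. Math. Res. Not.* **2018** 2944–2966.

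NEMIROVSKII, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* **23** 1–11.

RUDELSON, M. and VERSHYNIN, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61** 1025–1045.

SALEM, R. (1951). On singular monotonic functions whose spectrum has a given Hausdorff dimension. *Ark. Mat.* **1** 353–365.

SCHMIDT-HIEBER, J. (2014). Asymptotic equivalence for regression under fractional noise. *Ann. Statist.* **42** 2557–2585.

WANG, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. *Ann. Statist.* **24** 466–484.
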